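# Padded decompositions from stable and private selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metric space is padded decomposable if, at every scale, it has a random partition into parts of bounded diameter that is unlikely to split any given small ball. Finite Nagata dimension is the deterministic counterpart of this property and is known to imply it (Naor and Silberman, 2011). We show that the converse is false. To do so, we prove that every class of sets of VC dimension $d$, with the measure of the symmetric difference as its metric, has padding parameter $O(d\log d)$ and separation modulus $O(d)$. Both bounds are tight and hold for every measure, whereas the bound given by packing estimates grows with the total measure. We then give a class of VC dimension 2 whose asymptotic dimension is infinite. Our partitions share two tools with stable and private prediction (Dagan and Feldman, 2020), namely subsampling and the exponential mechanism on data-dependent candidates.

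## 1 Introduction

Let $(M,\rho)$ be a countable (pseudo)metric space, and let $B(h,r)$ be the closed ball of radius $r$ around $h$. A partition of $M$ is *$\Delta$-bounded* if its parts have diameter at most $\Delta$. It *splits* a set if the set meets more than one part. The *padding parameter* $\mathrm{PAD}(M)$ is the infimum of those $\beta$ for which, for every $\Delta>0$, some random $\Delta$-bounded partition satisfies
$$\Pr[B(h,r)\text{ is split}]\le \beta r/\Delta\qquad\text{for all }h\in M,\ r>0 .$$
We call $M$ *padded decomposable* if $\mathrm{PAD}(M)<\infty$. The *separation modulus* $\mathrm{SEP}(M)$ is defined in the same way, but asks only that each pair $\{h,h'\}$ be split with probability at most $\beta\rho(h,h')/\Delta$.

Such partitions are a basic tool for flow-cut inequalities [KPR93], metric embeddings [Bar96] and Lipschitz extension [LN05]. The padding parameter is $O(\log n)$ for $n$-point spaces [Bar96], $O(k)$ for spaces of doubling dimension $k$ [GKL03], and $O(\log k)$ for $K_k$-minor-free graphs [CF25].

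Geometers use a deterministic version of the same notion. The space $M$ has *finite asymptotic dimension* if there is a number $k$ with the following property. For every $r$, one can color $M$ with $k$ colors so that all monochromatic sequences with steps of length at most $r$ have diameter at most some $D(r)<\infty$. It has *finite Nagata dimension* if one can take $D(r)=Cr$. Up to constants, this is what the algorithms literature calls having sparse covers of bounded stretch and bounded overlap (see [LS05, Proposition 2.5]).

Naor and Silberman [NS11, Lemma 5.1] proved that finite Nagata dimension yields padded decompositions, and Conroy and Filtser [CF25] gave a sharper reduction. In the other direction, independent repetitions of a random partition need a number of colors that grows with $|M|$. Under volume growth assumptions the local lemma removes this loss [YZ24]. Moreover, the standard padded decomposable spaces, such as doubling spaces and minor-free graphs, do have finite Nagata dimension [LS05, OR15]. To our knowledge, it has remained open whether the two properties are equivalent.

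We approach this question through spaces that come from learning theory. Let $(X,\mu)$ be a measure space, possibly of infinite measure. By a *class* we mean a countable family $H$ of measurable subsets of $X$ on which
$$\rho(h,h')=\mu(h\,\triangle\, h')$$
is finite. Classes of VC dimension at most $d$ include:

- the vertex set of a countable $d$-dimensional CAT(0) cube complex with its edge metric, where a vertex is identified with the hyperplanes separating it from a base vertex;
- the cells of a hyperplane arrangement in $\mathbb R^d$ with the crossing distance;
- any countable subset of $L_1$ of pseudo-dimension $d$, where a function is identified with its subgraph.

There is a standard way to partition such a class. Haussler's bound [Hau95] gives a $\Delta/4$-net of size $(2\mu(X)/\Delta)^{O(d)}$ for $\Delta\le\mu(X)$. Carving random balls around the net gives $\beta=O(d\log(2\mu(X)/\Delta))$ at scale $\Delta$. This is not uniform in $\Delta$, and it says nothing when $\mu(X)=\infty$. Nor can the count be localized, since VC classes need not be doubling. Every tree, whatever its degrees, is a class of VC dimension one.

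### 1.1 Our contribution

We show that padded decomposability is strictly weaker than finite Nagata dimension, by proving that bounded VC dimension implies the first property but not the second. We begin with the easier bound, for pairs.

**Theorem 1.** *Every class $H$ of VC dimension $d\ge1$ satisfies $\mathrm{SEP}(H)=O(d)$.*

The Hamming cube shows that this is tight. The theorem does not control balls, because a ball may contain infinitely many points and each can be cut off by a different event. Our main technical result is that protecting the whole ball costs one logarithmic factor.

**Theorem 2.** *Every class $H$ of VC dimension $d\ge1$ satisfies $\mathrm{PAD}(H)=O(d\log(2d))$.*

In a $d$-dimensional normed space the padding parameter is $O(d)$. For VC classes the logarithm is necessary.

**Theorem 3.** *For every $d\ge3200$ there is a finite class $H$ of VC dimension $d$ with $\mathrm{PAD}(H)=\Omega(d\log d)$. It is the $\ell_1$-product of $d$ trees.*

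Thus $\Theta(d\log d)$ is also the worst-case padding parameter of $d$-dimensional CAT(0) cube complexes. The usual consequences of random partitions now apply to all VC classes, among them Lipschitz extension into Banach spaces [LN05] and Markov type 2 [DLP13].

Wright [Wri12] proved that finite-dimensional CAT(0) cube complexes have finite asymptotic dimension. This deterministic statement does not extend to VC classes.

**Theorem 4.** *There is a class $H$ of finite sets, with the counting measure, that has VC dimension 2 and infinite asymptotic dimension. Its metric is the path metric of an unweighted graph.*

Theorems 2 and 4 together answer the question above.

**Corollary 1.** *There is a padded decomposable graph whose asymptotic dimension, and hence whose Nagata dimension, is infinite.*

**Overview of the techniques:** Our view of a random partition as a stable selection rule is inspired by the work of Dagan and Feldman [DF20]. Their learners use a random subsample of the data to define a finite set of candidates. They choose among the candidates with the exponential mechanism [MT07], scored on all the data. Subsampling gives additive stability. For the multiplicative guarantee of privacy, they match the candidates of two neighboring inputs and compare the matched weights.

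We treat the set $h$ itself as the dataset. Each $h$ selects a small multiset that approximates it, and sets that select the same multiset form a part. It is enough to halve the diameter, so multisets of size $O(d)$ suffice. A plain subsample is additively stable, and this gives Theorem 1.

For Theorem 2 we need the selection probabilities to be close simultaneously over a ball. The exponential mechanism provides this when its candidates are fixed, but ours must depend on $h$. In [DF20] only one predicted bit is released, so matched candidates need only predict alike. Here the candidate itself is released. We therefore admit only multisets in which every point is needed, and we match each borderline candidate to a pruned candidate of much larger weight.

Scoring small multisets by their discrepancy goes back to Blum, Ligett and Roth [BLR08]. Controlling data-dependent candidates by a counting bound is in the spirit of the choosing mechanism [BNS13] and of the structural exponential mechanism of Moran and Yan [MY26]. Theorem 4 applies the classical coloring bound for shift graphs [HE72, Lin92] inside a graph of large girth.

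## 2 Preliminaries

**Notation:** Write $\mathrm{clip}(t)=\max(0,\min(1,t))$. A *multiset* on a finite set $X$ is a function $c:X\to\{0,1,2,\dots\}$. We put
$$c(E)=\sum_{x\in E}c(x),\qquad |c|=c(X),\qquad \mu^c=\prod_{x}\mu(x)^{c(x)} .$$
We write $b\le c$ if $b$ is a sub-multiset of $c$, and $b<c$ if also $b\ne c$. Throughout, $m=C_0d$, where $C_0\ge24$ is a universal constant fixed in Lemma 4.

**Halving the diameter:** A class of VC dimension at most $d$ is *normalized* if $X$ is finite, $\emptyset\in H$, and $\mu(h)\le m$ for all $h\in H$. The usual top-down refinement reduces both upper bounds to this case.

**Lemma 1.** *Suppose that every normalized class has a random $(m/2)$-bounded partition that, for all $r$, splits each ball of radius $r$ with probability at most $Kr$. Then $\mathrm{PAD}(H)\le Km$ for every class $H$ of VC dimension at most $d$. The same holds for $\mathrm{SEP}$, with pairs at distance $r$ in place of balls.*

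*Proof.* First let $H$ be finite. Discard the points of $X$ on which all members agree, and merge points that lie in the same members. This makes $X$ finite with finite weights.

A subclass of diameter at most $N$ becomes normalized if we take symmetric differences with one of its members and multiply $\mu$ by $m/N$. This preserves the VC dimension and scales all distances by $m/N$. So the subclass has a random $(N/2)$-bounded partition that splits each ball of radius $r$ with probability at most $Kmr/N$.

Choose $J$ with $\mathrm{diam}(H)\le2^J\Delta$. For $j=J,\dots,1$, refine every current part in this way with $N=2^j\Delta$. The result is $\Delta$-bounded. It splits a given ball with probability at most $\sum_{j\ge1}Kmr/(2^j\Delta)\le Kmr/\Delta$.

If $H$ is infinite, exhaust it by finite subclasses and extend their partitions by singletons. Take a weak limit point of the resulting laws on the compact space of equivalence relations on $H$. The event that a given finite set is split is both open and closed. Hence the limit is almost surely $\Delta$-bounded and satisfies the bound for every finite subset of a ball. By monotone convergence it satisfies the bound for the ball. The argument for pairs is identical. ∎

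### 2.1 Technical preliminaries

**Uniform convergence:** We use the following standard bound (e.g., [Ver18, Theorem 8.3.23]).

**Lemma 2.** *Let $\mathcal E$ have VC dimension at most $v$, and let $c$ consist of $k$ independent draws from a distribution $P$. Then $\mathbb E\sup_{E\in\mathcal E}|c(E)-kP(E)|\le C\sqrt{vk}$ for a universal constant $C$.*

**Exponential clocks:** Weights are turned into a partition by correlated sampling (cf. [KT02]). Suppose that each $h\in H$ has a nonzero weight function $W_h\ge0$ on a common finite set of candidates. Draw independent standard exponential variables $\xi_c$, one per candidate. Let $h$ *select* the candidate minimizing $\xi_c/W_h(c)$, and partition $H$ according to the selections.

**Lemma 3.** *For a finite set $B\subseteq H$, let $W^+=\max_{h\in B}W_h$ and $W^-=\min_{h\in B}W_h$. Then*
$$\Pr[B\text{ is split}]\le\frac{\sum_c\big(W^+(c)-W^-(c)\big)}{\sum_cW^+(c)} .$$

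*Proof.* If $\xi_c/W^-(c)<\xi_b/W^+(b)$ for all $b\ne c$, then every member of $B$ selects $c$. This event has probability at least $W^-(c)/\sum_bW^+(b)$. The events for different $c$ are disjoint. ∎

## 3 Separation via a Stable Subsample

This section defines the score used in both constructions and proves the bound for pairs.

**Theorem 1 (restated).** *Every class $H$ of VC dimension $d\ge1$ satisfies $\mathrm{SEP}(H)=O(d)$.*

**Proof outline:** Each $h$ draws a Poisson sample of its own points and rejects the sample if it approximates $h$ poorly. Two sets can use the same sample unless it hits their symmetric difference. A sample that approximates two sets well forces them to be close.

Fix a normalized class $H$, and let $\mathcal E=\{g\setminus g':g,g'\in H\}$. This family contains $H$ and $\emptyset$, and all its members have measure at most $m$. For $h\in H$ and a multiset $c$, define the *deficit* and the *error* of $c$ by
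$$D_h(c)=\max_{E\in\mathcal E}\big(\mu(h\cap E)-c(E)\big)\ge0,\qquad e_h(c)=|c|-\mu(h)+2D_h(c).$$
Let $P_h$ be the law of the Poisson sample of $h$. Under $P_h$ the $c(x)$ are independent, Poisson with mean $\mu(x)$ for $x\in h$, and zero for $x\notin h$.

**Lemma 4.** *If $C_0$ is large enough, then for all $h,h'\in H$ and all $c$:*

1. *$|D_h(c)-D_{h'}(c)|\le\rho(h,h')$ and $|e_h(c)-e_{h'}(c)|\le3\rho(h,h')$.*
2. *$e_h(c)\ge0$ and $\rho(h,h')\le e_h(c)+e_{h'}(c)$.*
3. *$\Pr_{c\sim P_h}[e_h(c)\le m/16]\ge1/2$.*

We derive the theorem first and prove the lemma afterwards.

### 3.1 Proof of Theorem 1

Define the cutoff
$$\chi_h(c)=\mathrm{clip}\big(2-8e_h(c)/m\big).$$
It equals 1 if $e_h(c)\le m/8$, and it vanishes unless $e_h(c)<m/4$. Since $e_h(c)\ge|c|-m$, it has finite support. Lemma 4 and $m\ge24$ give
$$|\chi_h(c)-\chi_{h'}(c)|\le\rho(h,h'),\qquad\text{and}\qquad\chi_h(c)\chi_{h'}(c)>0\ \Longrightarrow\ \rho(h,h')<m/2. \tag{1}$$

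Run the exponential clocks with $W_h=\chi_hP_h$. The partition is $(m/2)$-bounded by (1), and $\sum_cW_h(c)\ge1/2$ by Lemma 4(3).

The laws $P_h$ and $P_{h'}$ can be coupled by restricting one Poisson sample of $h\cup h'$. Their total variation distance is therefore at most $\rho(h,h')$. With (1) this gives $\sum_c|W_h(c)-W_{h'}(c)|\le3\rho(h,h')$. By Lemma 3 the pair is split with probability at most $6\rho(h,h')$, and Lemma 1 gives $\mathrm{SEP}(H)\le6m$. ∎

*Proof of Lemma 4.* Part 1 holds because $|\mu(h\cap E)-\mu(h'\cap E)|\le\rho(h,h')$ for every set $E$.

For part 2, the choice $E=h$ gives $D_h(c)\ge\mu(h)-c(h)$. Hence
$$e_h(c)\ge c(X\setminus h)+D_h(c)\ge0.$$
The choice $E=h\setminus h'$ gives $\mu(h\setminus h')\le D_h(c)+c(X\setminus h')$. Adding the same inequality with $h$ and $h'$ exchanged proves the claim.

For part 3, the Sauer–Shelah lemma shows that $\mathcal E$ has at most $(10e)^{2d}<2^{10d}$ traces on any $10d$ points. So its VC dimension is below $10d$. We may assume $\mu(h)>0$. Given $|c|=k$, the sample consists of $k$ independent draws from $P=\mu(\cdot\cap h)/\mu(h)$, and
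$$D_h(c)\le|k-\mu(h)|+\sup_{E\in\mathcal E}|c(E)-kP(E)| .$$
The size $|c|$ has mean and variance $\mu(h)\le m$. Lemma 2 and Jensen's inequality give
$$\mathbb E\,e_h(c)=2\,\mathbb E\,D_h(c)\le2\sqrt m+2C\sqrt{10dm}\le m/32$$
for large $C_0$. Now apply Markov's inequality. ∎

**Remark 1.** To see that Theorem 1 is tight, take $H=\{0,1\}^d$ and $\Delta=d/4$. A part $A$ lies in a ball of radius $d/4$, so $|A|\le2^{0.82d}$. By the edge-isoperimetric inequality it spans at most $\frac12|A|\log_2|A|$ edges. Thus every $\Delta$-bounded partition splits at least an $0.18$ fraction of the edges, and $\mathrm{SEP}(H)\ge0.045d$.

## 4 Padding via the Exponential Mechanism

We now prove the main technical result, keeping the normalized class $H$ and the notation of Section 3.

**Theorem 2 (restated).** *Every class $H$ of VC dimension $d\ge1$ satisfies $\mathrm{PAD}(H)=O(d\log(2d))$.*

### 4.1 Overview of the construction and its analysis

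The weights of Section 3 fail for balls. Given a sample of $h$, some very close $h'$ may omit one of the sampled points, and then $W^-$ vanishes on that sample. We replace $P_h$ by the weights of an exponential mechanism:
$$V_h(c)=\mu^c\exp\big(-\lambda e_h(c)\big),\qquad\lambda=64\ln m .$$
Over a ball of radius $r$ these change by a factor of at most $e^{3\lambda r}$, for all $c$ at once. However, $\mu(X)$ can be arbitrarily large, so most of the weight may lie on multisets full of irrelevant points.

To exclude them, define the *strength* of a multiset by $s_h(\emptyset)=1$ and
$$s_h(c)=\min_{b<c}\frac{D_h(b)-D_h(c)}{|c|-|b|}\qquad(c\ne\emptyset).$$
Positive strength means that removing any points increases the deficit. By Lemma 4(1),
$$|s_h(c)-s_{h'}(c)|\le2\rho(h,h'). \tag{2}$$
The partition is obtained by running the exponential clocks with
$$W_h(c)=\psi_h(c)V_h(c),\qquad\psi_h(c)=\chi_h(c)\cdot\mathrm{clip}\big(8s_h(c)-1\big).$$

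By (2), every candidate of a close neighbor of $h$ has positive strength for $h$. So we must show that the multisets of positive strength do not weigh much more than those that $h$ accepts in full. We use three facts:

- A multiset has few extensions of positive strength, however large $X$ is.
- Removing points that contribute little lowers the error by enough to pay for those extensions.
- A random subsample of $h$ has small error, which bounds the total weight from below.

### 4.2 Detailed proof

Let
$$Z_h=\sum_{c:\ s_h(c)\ge1/4}V_h(c).$$
The sum is finite, because $s_h(c)\ge1/4$ implies $|c|\le4D_h(\emptyset)\le4m$. It is positive, because it includes $c=\emptyset$.

**Lemma 5.** *For every $h\in H$,*
$$\sum_{c:\ s_h(c)>0}V_h(c)\le2Z_h\qquad\text{and}\qquad\sum_cW_h(c)\ge Z_h/2 .$$

*Proof of Theorem 2.* The partition is $(m/2)$-bounded by (1). We show that it splits $B=B(h,r)$ with probability at most $32\lambda r$. We may assume $r\le1/(3\lambda)$, since otherwise there is nothing to prove. Note that $\lambda\ge200$.

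Let $h'\in B$. Lemma 4(1), (1) and (2) give
$$e^{-3\lambda r}V_h(c)\le V_{h'}(c)\le e^{3\lambda r}V_h(c),\qquad|\psi_{h'}(c)-\psi_h(c)|\le17r .$$
If $\psi_{h'}(c)>0$, then $s_h(c)>1/8-2r>0$. So $W^+$ vanishes unless $s_h(c)>0$. For such $c$,
$$
\begin{aligned}
W^+(c)-W^-(c)&\le V_h(c)\Big(e^{3\lambda r}\big(\psi_h(c)+17r\big)-e^{-3\lambda r}\big(\psi_h(c)-17r\big)\Big)\\
&\le V_h(c)\big(2\sinh(3\lambda r)+34r\cosh(3\lambda r)\big)\le8\lambda r\,V_h(c).
\end{aligned}
$$
Since $W^+\ge W_h$, Lemmas 3 and 5 bound the probability of a split by $8\lambda r\cdot2Z_h/(Z_h/2)=32\lambda r$. Lemma 1 now gives $\mathrm{PAD}(H)\le32\lambda m=O(d\log(2d))$. ∎

It remains to prove Lemma 5. Fix $h$ and drop it from the subscripts of $D,e,s,V,W,Z$. Let $\mathcal A$ be the family of multisets of positive strength, and let $\mathcal S$ be the family of multisets supported in $h$. We first count extensions.

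**Lemma 6.** *Let $\mathcal F$ be $\mathcal A$ or $\mathcal S$. For every multiset $b$ and every $k\ge0$,*
$$\sum_{c\in\mathcal F:\ c\ge b,\ |c|=|b|+k}\mu^{c-b}\le m^k .$$

*Proof.* For $\mathcal S$ the sum is at most $\mu(h)^k\le m^k$.

For $\mathcal A$, fix for each multiset $a$ a set $E_a\in\mathcal E$ that attains the maximum in $D(a)$. Let $c\in\mathcal A$ and $a<c$. Then
$$D(a)>D(c)\ge\mu(h\cap E_a)-c(E_a)=D(a)-(c-a)(E_a).$$
Hence $c-a$ contains a point of $E_a$.

Applying this repeatedly, starting from $a=b$, we can write each $c$ in the sum as $b+x_1+\dots+x_k$ with
$$x_j\in E_{b+x_1+\dots+x_{j-1}}\qquad(j=1,\dots,k).$$
Different multisets give different sequences. Every $E_a$ has measure at most $m$. Summing over $x_k$, then over $x_{k-1}$, and so on, shows that the total of $\prod_j\mu(x_j)$ over all such sequences is at most $m^k$. ∎

Next we match every multiset to a strong one.

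**Lemma 7.** *If $\mathcal F$ is $\mathcal A$ or $\mathcal S$, then $\sum_{c\in\mathcal F}V(c)\le2Z$.*

*Proof.* Match $c$ to a multiset $b\le c$ that minimizes $D(b)+|b|/4$, and let $k=|c|-|b|$.

Comparing $b$ with its own sub-multisets shows that $s(b)\ge1/4$. Comparing $b$ with $c$ shows that $D(b)\le D(c)+k/4$, and so $e(b)\le e(c)-k/2$. Therefore
$$V(c)\le V(b)\,\mu^{c-b}\,m^{-32k}.$$
Group the multisets $c$ by $b$ and $k$. Lemma 6 gives
$$\sum_{c\in\mathcal F}V(c)\le\sum_{b:\ s(b)\ge1/4}V(b)\sum_{k\ge0}m^{-31k}\le2Z. \qquad∎$$

*Proof of Lemma 5.* The first inequality is Lemma 7 for $\mathcal A$.

For the second, note that $P_h$ is supported on $\mathcal S$, where
$$P_h(c)=\exp(-\mu(h))\prod_x\frac{\mu(x)^{c(x)}}{c(x)!}\le\mu^c .$$
Lemma 7 for $\mathcal S$ and Lemma 4(3) give
$$2Z\ge\sum_{c\in\mathcal S}P_h(c)\,m^{-64e(c)}\ge\tfrac12m^{-4m}. \tag{3}$$

Now suppose that $e(c)>m/8$. Since also $e(c)\ge|c|-m$,
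$$64e(c)\ge62m/8+2(|c|-m)\ge5m+2|c| .$$
Using Lemma 6 with $b=\emptyset$, and then (3), we get
$$\sum_{c\in\mathcal A:\ e(c)>m/8}V(c)\le m^{-5m}\sum_{k\ge0}m^{-k}\le2m^{-5m}\le Z/2 .$$
Finally, $W(c)=V(c)$ whenever $s(c)\ge1/4$ and $e(c)\le m/8$. Hence $\sum_cW(c)\ge Z-Z/2$. ∎

## 5 A VC Class of Infinite Asymptotic Dimension

This section proves Theorem 4, and with it Corollary 1.

**The class:** For $\ell\ge2$, let $\tau_0=\ell^\ell$ and $\tau_{j+1}=2^{\tau_j}$. Finite graphs can have arbitrarily large girth and chromatic number at once [Erd59]. Choose $G_\ell$ with girth greater than $2\ell$ and chromatic number greater than $\tau_{2\ell-1}$. Let $H_\ell$ consist of the edge sets of all paths in $G_\ell$ with at most $\ell$ edges, including the empty set. Take the graphs to be disjoint, and let $H=\bigcup_\ell H_\ell$.

**VC dimension:** Two adjacent edges are shattered. Suppose that three edges are shattered. Then they lie on a path in some $H_\ell$, say in the order $f_1,f_2,f_3$. A second path in $H_\ell$ contains $f_1$ and $f_3$ but not $f_2$. The union of the two paths has at most $2\ell$ edges, so it is a forest. In that forest every path containing $f_1$ and $f_3$ contains $f_2$, which is a contradiction. So the VC dimension is 2.

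**The metric:** For the same reason, the edges common to two members form a path or the empty set. We can pass from $h$ to $h\cap h'$ by deleting end edges one at a time, and then to $h'$ by adding edges. Thus $\rho$ is the path metric of the graph that joins members at distance 1.

**Colorings:** Orient $G_\ell$ acyclically. Let $\Gamma_j$ be the graph whose vertices are the directed paths with $j$ edges. Two of them are adjacent if they are the initial and final parts of a directed path with $j+1$ edges. In particular $\Gamma_0=G_\ell$.

A proper coloring of $\Gamma_{j+1}$ with $t$ colors gives one of $\Gamma_j$ with $2^t$ colors [HE72]. To see this, assign to $u$ the set of colors of the $(j+1)$-edge paths that begin with $u$. Suppose that $w$ begins with $u$ and ends with $u'$. The color of $w$ belongs to the set of $u$. It does not belong to the set of $u'$, because every $(j+1)$-edge path that begins with $u'$ is adjacent to $w$. By the choice of $G_\ell$, it follows that $\Gamma_{2\ell-1}$ has no proper coloring with $\ell^\ell$ colors.

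Now color $H$ with any finite number $k$ of colors, and take $\ell\ge\max(k,2)$. A directed path in $G_\ell$ with $2\ell-1$ edges has $\ell$ windows of $\ell$ consecutive edges, each a member of $H$. Label the path by the sequence of colors of its windows. There are at most $\ell^\ell$ labels, so two adjacent vertices of $\Gamma_{2\ell-1}$ receive the same label.

Together these two vertices form a path with $2\ell$ edges in which each window has the same color as the next. Consecutive windows are at distance 2. The first and last windows are edge-disjoint, so they are at distance $2\ell$. Since $\ell$ can be arbitrarily large, no bound $D(2)$ exists. The asymptotic dimension of $H$ is therefore infinite. ∎

## 6 Proof of Theorem 3

Let $\ell=\lfloor\log_{100}(d/32)\rfloor\ge1$ and $Q=20d$. For $\omega=((u_i,t_i))_{i\le d}$ in $\Omega=([Q]\times\{0,\dots,\ell\})^d$, put
$$h_\omega=\{(i,u_i,j):i\in[d],\ 1\le j\le t_i\}.$$
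With the counting measure, these sets form the $\ell_1$-product of $d$ stars, each with $Q$ legs of length $\ell$. We call $u_i$ the *leg* and $t_i$ the *level* of coordinate $i$. Two points with the same index $i$ cannot be shattered, while the points $(i,1,1)$, $i\in[d]$, are shattered. So the VC dimension is $d$.

Let $\Delta=d\ell/16$, and fix any $\Delta$-bounded partition. Call $\omega$ *padded* if $B(h_\omega,1)$ is not split. We show that at most a quarter of $\Omega$ is padded. By averaging, every random $\Delta$-bounded partition then splits some unit ball with probability at least $3/4$. This gives $\mathrm{PAD}(H)\ge3\Delta/4$, which proves the theorem.

Choose a representative $z\in\Omega$ for each part. Coordinate $i$ of $\omega$ is *revealed* if its leg equals the $i$-th leg of the representative of the part containing $h_\omega$. Let $N_j(\omega)$ be the number of revealed coordinates at level $j$. Call $\omega$ *typical* if
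$$N_0(\omega)=0\qquad\text{and}\qquad\sum_jN_j(\omega)\ge d/8 .$$

A uniformly random $\omega$ is typical with probability at least $9/10$:

- When $t_i=0$, the set $h_\omega$ does not depend on $u_i$. So $\Pr[N_0>0]\le d/Q=1/20$.
- By Hoeffding's inequality, at least $d/4$ coordinates have level at least $\ell/2$, except with probability $e^{-d/8}\le1/20$. Each unrevealed one adds at least $\ell/2$ to the distance from the representative. So at most $d/8$ of them are unrevealed.

We bound the number of typical padded points by a charging argument. Let $b_0=0$. For $1\le j\le\ell$, let $b_j$ be a uniformly random integer in $[100^j,2\cdot100^j)$. Then $\sum_jb_j<4\cdot100^\ell\le d/8$. Hence every typical $\omega$ has a first level $j$ with $N_j(\omega)>b_j$, and $j\ge1$.

If $\omega$ is typical and padded, it sends charge $1/N_j(\omega)$ to each point $\omega'$ obtained by lowering one revealed coordinate from this level $j$ to level $j-1$. It sends one unit in total. Since $\omega$ is padded, $h_{\omega'}$ lies in the same part as $h_\omega$, and so $\omega'$ has the same revealed coordinates. Consequently,
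$$N_{j'}(\omega')\le b_{j'}\ \text{ for }j'\le j-2,\qquad N_{j-1}(\omega')\le b_{j-1}+1\le2\cdot100^{j-1},\qquad N_j(\omega')\ge b_j . \tag{4}$$

Now fix $\omega'$. For a given $j$, it has at most $N_{j-1}(\omega')$ senders, and each sends less than $100^{-j}$. By (4) it receives at most $1/50$ through level $j$.

Suppose that (4) holds with $N_j(\omega')>b_j$. Then the first level at which $\omega'$ exceeds its threshold is $j-1$ or $j$, which leaves at most two values of $j$. In the remaining case $N_j(\omega')=b_j$, and this has probability at most $100^{-j}$ over the choice of $b_j$. So the expected charge received by $\omega'$ is at most $3/50$.

It follows that at most a $3/50$ fraction of $\Omega$ is both typical and padded. The padded fraction is therefore at most $3/50+1/10<1/4$. ∎

## 7 Conclusions and open problems

Tools that limit the influence of one training example also give optimal random partitions of VC classes. In the worst case their separation modulus is $\Theta(d)$ and their padding parameter is $\Theta(d\log d)$. The randomness cannot be replaced by a bounded number of colors, even when $d=2$.

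The graph of Theorem 4 has unbounded degrees. We do not know whether a padded decomposable graph of bounded degree must have finite asymptotic dimension. The same question is natural for Cayley graphs.

Our construction for Theorem 2 ranges over all multisets of size $O(d)$, so a direct implementation takes time exponential in $d$. It would be useful to achieve the same padding efficiently, given an oracle for empirical risk minimization over $H$.
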